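\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator*{\avg}{avg}

\title{How far must a spectral network look?\\
Sharp neighborhood thresholds for spectral embedding\\ by neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral networks approximate eigenvectors of a graph Laplacian by a neural network trained on small pieces of the graph. SpecNet2 (Chen, Li and Cheng, 2022) uses the one-hop neighbors of a batch. It converges globally when the embedding is a free array, and a guarantee for networks was left open. We show that one-hop training admits no general guarantee independent of the graph size, and we determine the neighborhood radius $r$ that restores one. For linear networks and small relative gaps, we compute the exact minimax accuracy of all methods that see sampled $r$-hop neighborhoods. It jumps away from chance level at an explicit radius of order $\gamma^{-1/2}$, where $\gamma$ is the spectral gap, and a Chebyshev-filtered SpecNet2 objective attains it. The same radius is a computational threshold when the eigenvector is exactly one threshold neuron on Gaussian data in $\R^m$. There the statistical query complexity lies between $m^{\Omega(1/(r\sqrt\gamma))}$ and $m^{O(1+1/(r\sqrt\gamma)^4)}$, and the lower bound holds on graphs of bounded degree. For polynomial-time algorithms that sample their neighborhoods, the threshold moves to $\gamma^{-1}$ under a standard lattice assumption.
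\end{abstract}

\section{Introduction}

Spectral embedding represents data by the leading eigenvectors of a graph. SpectralNet~\cite{specnet1} replaces these eigenvectors by a neural network. The hope is that the cost of training will depend on the complexity of the embedding and not on the number of nodes. SpecNet2~\cite{specnet2} removes the orthogonalization layer and evaluates gradients from a batch together with its graph neighbors. Chen, Li and Cheng prove that its objective has no spurious local minima, and that their iteration converges globally when each node has its own free parameters. They ask for an optimization guarantee under the network parametrization \cite[Section 7]{specnet2}.

The two settings use the graph differently. A free array stores information at the nodes, so repeated one-hop updates carry it across the graph. A network that is small relative to the graph learns from averages over one-hop neighborhoods, however many steps it takes. This leads to a question that precedes the choice of architecture or optimizer: how large must the neighborhoods be?

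Let $\gamma$ be the gap below the first nontrivial eigenvalue. We find that the critical radius has order $\gamma^{-1/2}$. The results are as follows.
\begin{itemize}
\item \emph{An exact information threshold} (Theorem~\ref{thm:exact}). Suppose a linear network has correlation $\rho$ with the eigenvector, the eigenvalue is $\lambda$, and the remaining nontrivial spectrum lies in $[-\beta,\beta]$, where $\lambda^2\le\beta<\lambda$. Let $T_r$ be the Chebyshev polynomial. If $\rho\,T_r(\lambda/\beta)\le1$, no method using sampled $r$-hop neighborhoods beats a random guess in the worst case, even with unlimited data and time. Otherwise a filtered SpecNet2 objective is exactly minimax optimal.

\item \emph{A computational threshold without approximation error} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Suppose the data are Gaussian and the graph has two connected components, the two sides of a hyperplane. Learning from neighborhood statistics has polynomial complexity, with exponent independent of $\gamma$, if and only if $r=\Omega(\gamma^{-1/2})$. The lower bound applies to every architecture and loss.

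\item \emph{A second threshold for sampled neighborhoods} (Theorem~\ref{thm:walk}). Under the continuous LWE assumption, depth $\gamma^{-1+\epsilon}$ is insufficient for every polynomial-time algorithm, including stochastic gradient descent with any batch size. Depth $O(\gamma^{-1})$ suffices on the same graphs.
\end{itemize}

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:schemes} defines the filtered objective and the two ways of accessing neighborhoods. Section~\ref{sec:theory} states the results, Section~\ref{sec:discussion} discusses their limits, and Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Graph Laplacian and spectral embedding}

Let $W$ be a symmetric nonnegative affinity matrix on $n$ nodes, with degree matrix $D$. The matrix $P=D^{-1}W$ is reversible with respect to $\mu_i=D_{ii}/\operatorname{tr}D$. We also allow population graphs, in which $P$ is a reversible Markov kernel on a probability space $(\Omega,\mu)$. Each node carries a data point $x\in\R^m$. The affinity is given, and need not be a function of the data points.

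Inner products and norms of functions are those of $L^2(\mu)$, and $\Pi$ is the projection onto constants. The target is the first nontrivial eigenvector $\psi$, which satisfies $P\psi=\lambda\psi$, $\Pi\psi=0$ and $\|\psi\|=1$. The \emph{bulk} is the spectrum of $P$ on $\{1,\psi\}^\perp$. The graph has \emph{gap} $\gamma$ if the bulk lies in $[-1,\lambda-\gamma]$. We measure the accuracy of an embedding $y$ by
\[
\corr^2(y)=\ip{y}{\psi}^2/\|y\|^2,\qquad \corr^2(0)=0 .
\]
Learners are told $\lambda$ and an interval containing the bulk. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Summary of SpecNet2}

With one output, and after rescaling, the deflated objective of \cite{specnet2} is
\begin{equation}\label{eq:f2}
f_2(y)=-2\ip{y}{(P-\Pi)y}+\|y\|^4 .
\end{equation}
For a network $y=y_\theta(x)$, the edges enter the gradient only through $\ip{\nabla_\theta y_\theta}{Py_\theta}$. This is an average over nodes of a quantity computed from one-hop neighbors. The full and neighbor evaluation schemes both estimate it on a batch. They differ in how they obtain the mean and norm of $y_\theta$.

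\subsection{Other related works}

Li, Sonthalia and Garc\'ia Trillos~\cite{snn} prove approximation bounds for spectral networks and analyze the landscape in the output variable. They leave network training open. The guarantees of \cite{haochen} for the closely related spectral contrastive loss concern its minimizers.

Our positive results use classical tools. Chebyshev filtering is standard~\cite{saad}. The formula in Theorem~\ref{thm:exact} is the sharp Rayleigh--Ritz bound of Sleijpen, van den Eshof and Smit~\cite{ses}, applied to a filtered operator. The new part is the converse: no use of the neighborhoods, linear or not, does better. Matching spectral moments is a familiar way to prove lower bounds for Krylov methods~\cite{nemirovsky} and for spectrum estimation by random walks~\cite{jmss}. Here the entire law of a neighborhood has to be matched. The scale $\gamma^{-1/2}$ also counts communication rounds in decentralized optimization~\cite{scaman}. That argument does not apply to our learners, which share parameters globally and may use many rounds.

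Our computational bounds use the statistical query model~\cite{kearns}, the hidden-direction method of \cite{dks}, and the continuous LWE problem~\cite{clwe}. Halfspaces under Gaussian data are known to be hard to learn with adversarial labels~\cite{dkpz,huangjuba}, and supervised learning of networks can be hard on manifolds~\cite{kiani}. In our instances the target is an exact halfspace, which is easy to learn from labels. Spectral planting~\cite{planting} hides a partition so that it creates no outlying eigenvalue, whereas our target is separated by a gap. To our knowledge, the dependence of learnability on the neighborhood radius has not been determined before.

\section{Neighbor Schemes of Radius $r$}\label{sec:schemes}

\subsection{The filtered objective}

Suppose the bulk lies in $[\beta_-,\beta]$ with $\beta<\lambda$, and let $\xi$ be the increasing affine map from this interval onto $[-1,1]$. For $d\ge1$ put $S_d=T_d(\xi(\lambda))>1$ and
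\begin{equation}\label{eq:loss}
A_d=(I-\Pi)\,\frac{I+T_d(\xi(P))}{1+S_d},\qquad
\calL_d(y)=-2\ip{y}{A_dy}+\|y\|^4 .
\end{equation}
This is \eqref{eq:f2} with a filtered affinity. Since $|T_d|\le1$ on $[-1,1]$,
\begin{equation}\label{eq:filter}
A_d=\psi\otimes\psi+R_d,\qquad 0\preceq R_d\preceq\frac{2}{1+S_d}\,(I-\psi\otimes\psi).
\end{equation}
For the interval $[-1,\lambda-\gamma]$ we have $\xi(\lambda)\ge1+\gamma$, and therefore
\begin{equation}\label{eq:growth}
S_d\ge\max\Big\{1+d^2\gamma,\ \tfrac12(1+\sqrt{2\gamma})^d\Big\}.
\end{equation}

\subsection{Two ways of accessing neighborhoods}

\begin{itemize}
\item \textbf{\emph{Depth-$r$ samples.}} The learner chooses a finite rooted tree of depth at most $r$. A node drawn from $\mu$ is placed at the root. Each child independently receives a neighbor of its parent's node, drawn from $P$. The learner sees the data points at all vertices of the tree. The fan-out is unrestricted, and different samples are independent. By reversibility, two paths from the root determine $\ip{y}{P^dy}$ for $d\le2r$. Hence these samples determine $\calL_{2r}$.

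\item \textbf{\emph{Radius-$r$ queries.}} The graph is finite, and the learner is given all data points and all degrees. A query assigns to each node $i$ a rule that computes a number $q_i\in[-1,1]$ from the labeled subgraph induced by the nodes within distance $r$ of $i$. An oracle returns $\sum_i\mu_iq_i$ up to an error of at most $\tau$, the \emph{tolerance}. Queries may be adaptive, and the output may be any vector $y\in\R^n$.
\end{itemize}
In both models the gradient of \eqref{eq:f2} corresponds to $r=1$. Orthogonalization and normalization layers need only the data and the degrees, so they are available for free.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The exact information threshold}

Let $\mathcal G(\rho,\lambda,\beta)$ be the class of graphs with eigenvalue $\lambda$ and bulk in $[-\beta,\beta]$ whose data satisfy
\[
\E_\mu x=0,\qquad \E_\mu xx^\top=I_m,\qquad |\chi|\ge\rho,\quad\text{where }\chi=\E_\mu[\psi x].
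\]
The last condition says that some linear network has correlation at least $\rho$ with $\psi$. One may think of $x$ as a whitened last hidden layer. A \emph{depth-$r$ learner} is given the exact laws of all depth-$r$ samples and outputs, possibly at random, a square-integrable function of $x$. This includes every algorithm that uses any number of such samples.

\begin{theorem}\label{thm:exact}
Let $m\ge2$, $r\ge1$, $0<\rho\le1$ and $0<\lambda^2\le\beta<\lambda<1$. Put $\rho_r=1/T_r(\lambda/\beta)$ and $S=T_{2r}(\lambda/\beta)$. Then
\[
\sup_{\text{depth-$r$ learners}}\ \inf_{\mathcal G(\rho,\lambda,\beta)}\E\corr^2(y)=
\begin{cases}
\dfrac{\rho^2}{m}, & \rho\le\rho_r,\\[2ex]
\dfrac12\bigg(\rho^2+\sqrt{\rho^4-\dfrac{4(1-\rho^2)}{S^2-1}}\bigg), & \rho>\rho_r.
\end{cases}
\]
The first value is attained by a linear network with uniformly random direction. The second is attained by any local minimizer of $\calL_{2r}$ over linear networks.
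\end{theorem}

The square root vanishes at $\rho=\rho_r$. For large $m$ the optimal accuracy thus jumps from nearly zero to $\rho_r^2/2$. The critical radius is
\[
r_*=\frac{\arccosh(1/\rho)}{\arccosh(\lambda/\beta)}\sim\frac{\arccosh(1/\rho)}{\sqrt{2\gamma}}
\qquad(\gamma=\lambda-\beta,\ \beta\to1).
\]
For one-hop neighborhoods the threshold is $\rho_1=\beta/\lambda$. For example, let $\lambda=0.99$ and $\beta=0.985$. There are graphs on which a linear network has correlation $0.994$ with $\psi$, yet one-hop training is no better than guessing.

\begin{remark}
The condition $\rho>\rho_r$ is also sufficient for nonlinear networks. Suppose a class is closed under scaling and contains a function of correlation $\rho$. A global minimizer $y$ of $\calL_{2r}$ over the class maximizes $\ip{y}{A_{2r}y}/\|y\|^2$. Since $2/(1+S)=\rho_r^2$, \eqref{eq:filter} gives $\corr^2(y)\ge(\rho^2-\rho_r^2)/(1-\rho_r^2)$.
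\end{remark}

\subsection{The computational threshold}

When the network represents $\psi$ exactly, one hop carries enough information. We show next that the barrier at radius $\gamma^{-1/2}$ persists as a computational one.

A \emph{Gaussian halfspace instance with gap $\gamma$} is a random unit vector $w$ together with a random finite graph that has two properties.
\begin{enumerate}
\item Conditionally on $w$, the data point of a node drawn from $\mu$ has law $N(0,I_m)$.
\item Almost surely, the graph has exactly two connected components, $\{w\cdot x_i>0\}$ and $\{w\cdot x_i<0\}$. They have equal mass, and the graph has gap $\gamma$.
\end{enumerate}
Thus $\lambda=1$ and $\psi_i=\sign(w\cdot x_i)$.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, let $k$ be an integer with $1\le k\le\min\{m^{1/4},\,c/(r\sqrt\gamma)\}$, and let $4m^{-k/8}\le\tau\le1$. There is a Gaussian halfspace instance with gap $\gamma$, weights in $\{0,1\}$, maximum degree $24$ and $n\le Cm\tau^{-4}\gamma^{-1/2}$ nodes, and an oracle of tolerance $\tau$, such that every learner making $Q$ radius-$r$ queries satisfies
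\[
\E\corr^2(y)\le 2m^{-1/2}+4Q\,2^{-m^{1/4}} .
\]
\end{theorem}

These graphs have polynomial size, so an eigensolver finds $\psi$ quickly. Supervised learning is also easy, since $\sum_i\mu_i\psi_ix_i$ concentrates around $\sqrt{2/\pi}\,w$. The hardness comes from the restriction to local averages. It remains when the errors are random.

\begin{corollary}[Gradient training]\label{cor:gd}
Let $r$ and $k$ be as in Theorem~\ref{thm:lower}, and let $M\ge16m$ be even. There is a Gaussian halfspace instance with gap $\gamma$ and $n\le CM\gamma^{-1/2}$ nodes with the following property. Suppose that in each of $Q$ steps a learner chooses vector-valued radius-$r$ rules $q_i$ of Euclidean norm at most one. It receives their average over $b$ fresh nodes drawn independently from $\mu$, plus $N(0,\tau^2I)$ noise. Then
\[
\E\corr^2(y)\le2m^{-1/2}+\frac{1}{2\tau}\sqrt{Q\Big((k/m)^{k/2}+5M^{-1/2}+b^{-1}\Big)} .
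\]
The full average is the case $b=\infty$.
\end{corollary}

Taking $q_i$ to be a clipped per-node gradient covers noisy large-batch training with any network and any optimizer. The bound does not depend on the number of parameters. The next result shows that the radius in Theorem~\ref{thm:lower} has the right order.

\begin{theorem}\label{thm:upper}
Let $k=\lceil C(1+1/(r^2\gamma))^2\rceil$. There is a learner that makes $(mk)^{O(k)}$ radius-$r$ queries of tolerance $(mk)^{-O(k)}$ and, on every Gaussian halfspace instance with gap $\gamma$, achieves $\corr^2(y)\ge0.9$ with probability at least $0.9$. It minimizes $\calL_r$, with a small ridge term, over a fixed space of features.
\end{theorem}

A further logarithmic factor in the radius removes the difference from supervised learning for arbitrary targets.

\begin{proposition}\label{prop:supervised}
Consider a finite graph with gap $\gamma$, and let $0<\tau\le1$. Any $Q$ adaptively chosen correlations $\ip{g}{\psi}$ with $|g|\le1$ can be computed within $\tau$, up to one common sign. This takes $2Q$ queries of radius $O(\gamma^{-1/2}\log(2/\tau))$ and tolerance $c\tau^6$.
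\end{proposition}

The gradient of the supervised loss $\|y_\theta-\psi\|^2$ depends on $\psi$ only through such correlations.

\subsection{Sampled neighborhoods in polynomial time}

A ball of radius $\gamma^{-1/2}$ can be very large, and the Chebyshev filter is expensive to estimate from samples. For efficient sampling algorithms the threshold is different.

The \emph{continuous LWE assumption} is the following. Let $w$ be a uniform unit vector and let $C_0$ be any positive constant. No polynomial-time algorithm distinguishes, with constant advantage, independent samples
\[
(z,\ \sqrt m\,w\cdot z+e \bmod 1),\qquad z\sim N(0,I_m),\quad e\sim N(0,m^{-2C_0}),
\]
from samples whose second entry is uniform and independent of $z$. Bruna, Regev, Song and Tang~\cite{clwe} prove that a distinguisher would yield efficient quantum algorithms approximating worst-case lattice problems within polynomial factors.

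\begin{theorem}\label{thm:walk}
Assume continuous LWE, and let $r=m^j$ for a fixed integer $j\ge0$. There is a family of population graphs, indexed by unit vectors $w$, with $\lambda=1$, $\psi=\sign(w\cdot x)$ and gap $\gamma=c/(rm^7)$. Their data law is within $o(1)$ of $N(0,I_m)$ in total variation. Consider the task of finding, with probability at least $2/3$ for every $w$, an efficiently computable $y:\R^m\to\{\pm1\}$ with $|\ip{y}{\psi}|\ge0.8$.
\begin{enumerate}
\item No polynomial-time algorithm solves it from depth-$r$ samples.
\item A polynomial-time algorithm solves it from samples of depth $\lceil C/\gamma\rceil$.
\end{enumerate}
\end{theorem}

For any $\epsilon>0$, a large $j$ gives $r\ge\gamma^{-1+\epsilon}$. The exponent of the threshold $\gamma^{-1}$ is therefore sharp.

\section{Discussion}\label{sec:discussion}

A benign landscape, a spectral gap and exact representability do not together make one-hop training efficient. A general guarantee needs radius of order $\gamma^{-1/2}$. For efficient algorithms that sample neighbors, it needs depth nearly $\gamma^{-1}$ under the lattice assumption. This is consistent with the convergence theorem of \cite{specnet2}. That iteration reads individual rows of the gradient, which corresponds to a tolerance of order $1/n$ or less. Our bounds likewise do not constrain a network trained with enough precision to memorize a finite graph.

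Several questions remain. The exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper} are polynomially related but do not match. The converse in Theorem~\ref{thm:exact} uses $\beta\ge\lambda^2$, and we do not know the exact value for larger relative gaps or for several outputs. Finally, the hard affinities are not fixed kernels of the observed data. A positive theory for one-hop training must exploit further structure, such as a kernel affinity or a low-dimensional manifold.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}

The identity $T_{2r}=2T_r^2-1$ gives $\rho_r^2=2/(1+S)$. For $t>\rho_r$, let $v_-(t)<v_+(t)$ be the roots of
\begin{equation}\label{eq:roots}
v\,(t^2-v)=\frac{1-t^2}{S^2-1}.
\end{equation}
The second value in the theorem is $v_+(\rho)$, and $v_+$ is increasing.

\paragraph{Attainability.} A uniform unit vector $a$ gives $\E\corr^2(a\cdot x)=|\chi|^2/m\ge\rho^2/m$.

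Now let $\rho>\rho_r$. We give a short proof of the bound of \cite{ses} in our setting. For linear networks, $\calL_{2r}(a\cdot x)=-2a^\top\hat Aa+|a|^4$, where $\hat A_{jl}=\ip{x^{(j)}}{A_{2r}x^{(l)}}$ and $x^{(j)}$ is the $j$th coordinate of the data. The matrix $\hat A$ is nonzero and positive semidefinite, so the local minimizers are top eigenvectors of $\hat A$. Put $\Sigma=I-\chi\chi^\top$. By \eqref{eq:filter},
\[
(1+S)\hat A-I=S\chi\chi^\top+E,\qquad -\Sigma\preceq E\preceq\Sigma .
\]
For $s\in[0,1]$ let $N_s=S\chi\chi^\top+sE$. Its Rayleigh quotient at $\chi$ is at least $(1+S)|\chi|^2-1>1$, and on $\chi^\perp$ it is at most $1$. Hence the top eigenvalue is simple, and a unit top eigenvector $a_s$ can be chosen continuously in $s$.

Write $\chi=\alpha a_s+\zeta a'$, where $a'$ is a unit vector orthogonal to $a_s$. From $a'^\top N_sa_s=0$ we get
\[
S^2\alpha^2\zeta^2\le(a'^\top Ea_s)^2\le(a_s^\top\Sigma a_s)(a'^\top\Sigma a')=(1-\alpha^2)(1-\zeta^2).
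\]
Since $\alpha^2+\zeta^2=|\chi|^2$, this reads $\alpha^2(|\chi|^2-\alpha^2)\le(1-|\chi|^2)/(S^2-1)$. So $\alpha^2$ never lies strictly between $v_-(|\chi|)$ and $v_+(|\chi|)$. At $s=0$ it equals $|\chi|^2\ge v_+(|\chi|)$. By continuity, $\corr^2(a_1\cdot x)\ge v_+(|\chi|)\ge v_+(\rho)$.

\paragraph{A family of graphs.} Let $t_j=\beta\cos(j\pi/2r)$ for $0\le j\le2r$. Lagrange interpolation gives numbers $c_j$, of sign $(-1)^j$, such that
\begin{equation}\label{eq:lagrange}
p(\lambda)=\sum_jc_j\,p(t_j)\qquad\text{whenever }\deg p\le2r .
\end{equation}
Taking $p=1$ and $p=T_{2r}(\cdot/\beta)$ gives $\sum_jc_j=1$ and $\sum_j|c_j|=S$. Thus the $|c_j|$ sum to $C_+=(S+1)/2$ over even $j$ and to $C_-=(S-1)/2$ over odd $j$.

Suppose we are given $\chi\in\R^m$ with $|\chi|=\rho$, and matrices with
\begin{equation}\label{eq:B}
B_+\succeq0,\qquad B_-\succeq0,\qquad B_++B_-=I-\chi\chi^\top .
\end{equation}
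Put $B_j=|c_j|B_+/C_+$ for even $j$ and $B_j=|c_j|B_-/C_-$ for odd $j$. A node is a point $(s,u_0,\dots,u_{2r})\in\R\times(\R^m)^{2r+1}$, and $\mu$ is the standard Gaussian measure. One step of $P$ sends
\[
s\mapsto\lambda s+\sqrt{1-\lambda^2}\,g,\qquad u_j\mapsto t_ju_j+\sqrt{1-t_j^2}\,g_j,
\]
with independent standard Gaussians $g$ and $g_j$. This kernel is reversible. It is diagonalized by products of Hermite polynomials, and its eigenvalues are the corresponding monomials in $\lambda$ and the $t_j$. Hence $\psi=s$ has eigenvalue $\lambda$, and the bulk has modulus at most $\max\{\lambda^2,\beta\}=\beta$. Define the data by
\[
x=\chi s+\sum_jB_j^{1/2}u_j .
\]
Then $x\sim N(0,I_m)$ and $\E[\psi x]=\chi$, so the graph belongs to $\mathcal G(\rho,\lambda,\beta)$.

Every depth-$r$ sample is a centered Gaussian vector. Two vertices of the tree are at distance $d\le2r$, and by \eqref{eq:lagrange} the cross-covariance of their data points is
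\[
\lambda^d\chi\chi^\top+\sum_jt_j^dB_j=\sum_jt_j^d\,(c_j\chi\chi^\top+B_j).
\]
Let $Z=C_+\chi\chi^\top+B_+$. The matrix in parentheses equals $|c_j|Z/C_+$ for even $j$, and $|c_j|(I-Z)/C_-$ for odd $j$. Therefore \emph{the laws of all depth-$r$ samples depend only on $Z$}.

Also $\E[\psi\mid x]=\chi\cdot x$. So for any unit-norm function $y$ of $x$,
\begin{equation}\label{eq:chow}
\ip{y}{\psi}=\chi\cdot h,\qquad h=\E_{x\sim N(0,I)}[y(x)x],\qquad |h|\le1 .
\end{equation}

\paragraph{The converse for $\rho\le\rho_r$.} Choose $\chi$ uniformly on the sphere of radius $\rho$, and set $B_+=I-C_+\chi\chi^\top$ and $B_-=C_-\chi\chi^\top$. Condition \eqref{eq:B} holds because $C_+\rho^2\le1$. Here $Z=I$, so the output is independent of $\chi$. By \eqref{eq:chow}, the average of $\corr^2(y)$ is at most $\rho^2/m$.

\paragraph{The converse for $\rho>\rho_r$.} There is nothing to prove if $\rho=1$. Otherwise let $\alpha^2=v_+(\rho)$ and $\zeta=\pm\sqrt{v_-(\rho)}$, with a uniformly random sign. By \eqref{eq:roots}, we have $\alpha^2+\zeta^2=\rho^2$ and $S^2\alpha^2\zeta^2=(1-\alpha^2)(1-\zeta^2)$. Put $u=S\alpha^2/(1-\alpha^2)$, $\chi=(\alpha,\zeta,0,\dots,0)$ and
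\[
B_+=C_+\begin{pmatrix}\alpha^2/u&-\alpha\zeta\\-\alpha\zeta&u\zeta^2\end{pmatrix}\oplus I_{m-2},\qquad
B_-=C_-\begin{pmatrix}\alpha^2/u&\alpha\zeta\\\alpha\zeta&u\zeta^2\end{pmatrix}\oplus 0 ,
\]
where $C_\pm$ multiply the $2\times2$ blocks only. Both matrices are positive semidefinite. Their sum is $I-\chi\chi^\top$, because $S\alpha^2/u=1-\alpha^2$ and $Su\zeta^2=1-\zeta^2$. The matrix $Z$ is diagonal and does not depend on the sign of $\zeta$. By \eqref{eq:chow}, the average of $\corr^2(y)$ is at most $\E[\alpha^2h_1^2+\zeta^2h_2^2]\le\alpha^2=v_+(\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a graph whose data points and degrees are independent of $w$. The hyperplane affects only a collection of switches, placed so far apart that a ball of radius $r$ sees at most one. Put $L=3k$ and $\vartheta=\pi/(2L)$, and let
\[
J=\{\varphi\in\R/2\pi\mathbb Z:\ \cos(\varphi-\vartheta/2)\cos(\varphi+\vartheta/2)\le0\}.
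\]
This set consists of two arcs of length $\vartheta$, a fraction $1/(6k)$ of the circle.

\begin{lemma}\label{lem:angle}
There is a function $F$ on the circle such that $F=0$ on $J$, $\frac12\le F\le\frac32$ off $J$, and $F-1$ is orthogonal to all trigonometric polynomials of degree less than $k$.
\end{lemma}

\begin{proof}
Let $\Pi_k$ be the orthogonal projection onto these polynomials. Its kernel with respect to the uniform probability measure is bounded by $2k-1$. Hence $\|\Pi_k(1_Jp)\|_\infty\le\frac13\|p\|_\infty$. The map $p\mapsto\Pi_k(1_J(1+p))$ is therefore a contraction, and its fixed point satisfies $\|p\|_\infty\le\frac12$. Set $F=1_{J^c}(1+p)$. Then $\Pi_kF=(1+p)-p=1$.
\end{proof}

\paragraph{The skeleton.} Let $M\ge4$ be even. Take a $3$-regular expander $\Gamma$ on $\{1,\dots,M\}$, that is, a graph such that every $f$ with mean $\bar f$ satisfies
\begin{equation}\label{eq:expander}
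\sum_a(f_a-\bar f)^2\le C\sum_{ab\in\Gamma}(f_a-f_b)^2 .
\end{equation}
Such graphs exist for all even $M\ge 4$; see \cite{hlw}. For each edge $ab$ of $\Gamma$, join the $4L$ unit vectors $\cos(j\vartheta)e_a+\sin(j\vartheta)e_b\in\R^M$ into a cycle. Different cycles meet only at the vectors $\pm e_a$. Their union is the \emph{skeleton}, which has $6LM$ edges.

Let $G\in\R^{m\times M}$ have independent standard Gaussian entries, and give the skeleton vertex $v$ the data point $Gv$. Let $w$ be an independent uniform unit vector. For a skeleton edge $e=(v,v')$, the vectors
\[
U_e=G\frac{v+v'}{|v+v'|},\qquad V_e=G\frac{v-v'}{|v-v'|}
\]
are independent with law $N(0,I_m)$. The data at the two endpoints are $\cos(\vartheta/2)U_e\pm\sin(\vartheta/2)V_e$. Let $\varphi_e$ be the polar angle of $(w\cdot U_e,w\cdot V_e)$. Almost surely, $e$ crosses the hyperplane $w^\perp$ if and only if $\varphi_e\in J$.

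\paragraph{The switches.} Replace each skeleton edge $e=(v,v')$ by four \emph{wires}. A wire consists of two paths of length $r+1$, called \emph{arms}, one hanging from $v$ and one from $v'$. The nodes of an arm carry the data point of its skeleton vertex. If the wire is \emph{on}, the tips of its two arms are joined by an edge. If it is \emph{off}, each tip has a loop of weight one. In both cases every arm node has degree $2$, and skeleton vertices have degree $8$ or $24$.

Draw independent uniform variables $\eta_e\in[0,1)$. Wire $l\in\{0,1,2,3\}$ of $e$ is on if the fractional part of $\eta_e+l/4$ is less than $F(\varphi_e)/2$. All wires of a crossing edge are off. Every other edge has at least one wire on, because $F/2\ge1/4$ there. Write $\sigma_\omega=1$ if the wire $\omega$ is on and $\sigma_\omega=-1$ otherwise. For a wire $\omega$ of $e$,
\begin{equation}\label{eq:switch}
\E[\sigma_\omega\mid G,w]=H_e(w):=F(\varphi_e)-1 .
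\end{equation}

\begin{lemma}\label{lem:gap}
This is a Gaussian halfspace instance with gap $c/(kr)^2$ and at most $CMkr$ nodes.
\end{lemma}

\begin{proof}
The degrees are deterministic and each data point is standard Gaussian. The node count is immediate. On each cycle, the vertices with $w\cdot Gv>0$ form a path of $2L$ vertices. For the cycle $ab$, this path contains the positive one of $\pm e_a$ and the positive one of $\pm e_b$.

Let $\Gamma_{ab}$ consist of these $2L$ vertices, their $16L$ arms belonging to this cycle, and the edges and loops at the tips of those arms. It is connected and has total degree $V=16L(2r+3)$. The pieces $\Gamma_{ab}$ are edge-disjoint and make up the positive side. The same description holds for the negative side, so the two sides have equal mass. No edge joins them.

Let $f$ be a function on the positive side. Let $\calE_{ab}$ be the sum of its squared differences over the edges of $\Gamma_{ab}$. By Cauchy--Schwarz along a path, $(f_i-f_j)^2\le V\calE_{ab}$ for all $i,j\in\Gamma_{ab}$. Write $f_a$ for the value at the positive one of $\pm e_a$, and $\bar f$ for the mean of these $M$ values. Using \eqref{eq:expander},
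\[
\sum_iD_{ii}(f_i-\bar f)^2\le\sum_{ab\in\Gamma}V\big(2V\calE_{ab}+2(f_a-\bar f)^2\big)\le CV^2\sum_{ab\in\Gamma}\calE_{ab}.
\]
So each side is connected and has spectral gap at least $c/V^2$.
\end{proof}

The condition $k\le c/(r\sqrt\gamma)$ now gives gap $\gamma$ and $n\le CM\gamma^{-1/2}$. In the next lemma, the inner product $\ip{\cdot}{\cdot}_*$ and the norm $\|\cdot\|_*$ are averages over skeleton edges. The tensor-power step in its proof follows \cite{bbhls}.

\begin{lemma}\label{lem:moment}
For each integer $p\ge1$ there is a function $Z_p(G)\ge0$ such that, for every vector $a$,
\[
\E_w\ip{a}{H(w)}_*^{2p}\le\|a\|_*^{2p}Z_p(G),\qquad
\E_GZ_p\le\Delta_p^p,\qquad \Delta_p:=(pk/m)^{k/2}+4\sqrt{p/M}.
\]
If $M\ge16m$ and $y\in\R^n$ is independent of $w$ given $G$, then $\E\corr^2(y)\le2m^{-1/2}$.
\end{lemma}

\begin{proof}
Let $w'$ be an independent copy of $w$, and put $K=\ip{H(w)}{H(w')}_*$. Then
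\[
\E_w\ip{a}{H(w)}_*^{2p}=\ip{a^{\otimes2p}}{\E_wH(w)^{\otimes2p}}_*\le\|a\|_*^{2p}\,(\E_{w,w'}K^{2p})^{1/2}.
\]
Call the last factor $Z_p$. By Jensen's inequality, it suffices to show $\E K^{2p}\le\Delta_p^{2p}$.

Fix $w$ and $w'$. On each circle about the origin, a polynomial of degree less than $k$ in two variables is a trigonometric polynomial of degree less than $k$. So $F-1$, viewed as a function on the Gaussian plane, has no Hermite components of degree less than $k$. Since $|F-1|\le1$, Mehler's formula gives $|\E_GK|\le|w\cdot w'|^k$.

One column of $G$ affects a fraction $2/M$ of the skeleton edges, so changing it changes $K$ by at most $4/M$. McDiarmid's inequality gives $\Pr(|K-\E_GK|>t)\le2e^{-Mt^2/8}$. Hence
\[
\E_G(K-\E_GK)^{2p}\le2\,p!\,(8/M)^p\le(16p/M)^p.
\]
Finally, $\E(w\cdot w')^{2j}\le(2j-1)!!/m^j\le(j/m)^j$. Taking $j=pk$ and applying Minkowski's inequality proves the first claim.

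For the second claim, repeat the argument with $k=p=1$, using $\psi_w=\sign(w\cdot x)\in L^2(\mu)$ in place of $H(w)$. We have $|\E_G\ip{\psi_w}{\psi_{w'}}|\le|w\cdot w'|$, and the bounded differences are the same. This gives $\E\corr^2(y)\le m^{-1/2}+4M^{-1/2}$.
\end{proof}

\paragraph{Completion of the proof.} The ball of radius $r$ around a skeleton vertex contains no tip. The ball around an arm node contains no tips other than those of its own wire. Moreover, $\mu$ can be sampled by choosing a uniform wire, then one of its arms, and then a node of that arm or its skeleton vertex, with fixed probabilities. Thus the value of any query has the form
\begin{equation}\label{eq:query}
\sum_i\mu_iq_i=\bar q+\avg_\omega a_\omega\sigma_\omega,\qquad|a_\omega|\le1,
\end{equation}
where $\bar q$ and the $a_\omega$ depend only on the query and on $G$. The oracle returns $\bar q$ whenever that is within $\tau$ of the true value, and returns the true value otherwise.

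Consider the \emph{reference run}, in which the learner always receives $\bar q$. Its queries and its output depend only on $G$ and on the learner's random seed. Choose $p=\lfloor m^{1/4}\rfloor$, and let $M$ be the least even integer with $M\ge2^{12}m/\tau^4$. Then
\[
4\Delta_p/\tau^2\le4m^{-k/4}/\tau^2+16\sqrt{p/M}/\tau^2\le\tfrac12 .
\]

Fix a query of the reference run, and let $a_e$ be the average of $a_\omega$ over the four wires of $e$. By \eqref{eq:switch}, the last term of \eqref{eq:query} has conditional mean $\ip{a}{H(w)}_*$ given $G$, $w$ and the seed. By Lemma~\ref{lem:moment} and Markov's inequality, this mean exceeds $\tau/2$ in absolute value with probability at most $2^{-p}$. The $6LM$ groups of wires are conditionally independent. So, by Hoeffding's inequality, the deviation from the mean exceeds $\tau/2$ with probability at most $2e^{-6LM\tau^2/8}\le2^{-p}$.

The actual run therefore coincides with the reference run, except with probability at most $2Q2^{-p}\le4Q2^{-m^{1/4}}$. The last claim of Lemma~\ref{lem:moment} applies to the reference output, and the theorem follows. \qed

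\subsection{Proof of Corollary~\ref{cor:gd}}

We use the same instance and a relative-entropy comparison of training runs, as in \cite{abbe}. In the reference run, the learner receives $\bar q$ plus the Gaussian noise. Formula \eqref{eq:query} now holds with vectors $a_\omega$ of norm at most one.

The difference between a batch average and $\bar q$ is a sum of three orthogonal terms. The first is the conditional mean $\ip{a}{H(w)}_*$. Applying Lemma~\ref{lem:moment} with $p=1$ to each coordinate and summing bounds its second moment by $\Delta_1$. The fluctuation of the switches contributes at most $1/M$, and the sampling of the batch contributes at most $1/b$. The total is at most $\delta=(k/m)^{k/2}+5M^{-1/2}+1/b$.

Include the instance, the batches and the seed in the law of a run. By the chain rule, the relative entropy of the reference run with respect to the actual run is at most $Q\delta/(2\tau^2)$. Pinsker's inequality bounds their total variation distance by $\sqrt{Q\delta}/(2\tau)$. Since $0\le\corr^2\le1$, Lemma~\ref{lem:moment} completes the proof. \qed

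\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:supervised}}

We use the filter $A_r$ for the interval $[-1,\lambda-\gamma]$.

\begin{lemma}\label{lem:entry}
If $|g|,|g'|\le1$ and $0<\eta\le1$, then one radius-$r$ query of tolerance $\eta^2$ gives $\ip{g}{A_rg'}$ within $2\eta$.
\end{lemma}

\begin{proof}
The mean of $g'$ is known, so $g_i(A_rg')_i$ can be computed from the ball of radius $r$ around $i$. This function has norm at most one in $L^2(\mu)$. Clipping it to $[-1/\eta,1/\eta]$ therefore changes its mean by at most $\eta$. Query $\eta$ times the clipped function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take as features the normalized Hermite polynomials of total degree at most $k$, multiplied by $1\{|x|^2\le mk\}$. There are at most $(m+1)^k$ of them, and each is bounded by $(1+\sqrt{mk})^k$. Write $y_a$ for the combination with coefficient vector $a$.

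The Hermite coefficients $s_j$ of the sign function satisfy $\sum_j(1-t^j)s_j^2=\frac2\pi\arccos t$. Taking $t=1-1/k$ gives $\sum_{j>k}s_j^2\le C/\sqrt k$. Also $\Pr(|x|^2>mk)\le1/k$. Hence there is a vector $a_0=a_0(w)$ with $|a_0|\le1$ and $\E\|y_{a_0}-\psi\|^2\le C/\sqrt k$. With probability at least $0.9$,
\[
\|y_{a_0}-\psi\|^2\le\epsilon^2:=10C/\sqrt k .
\]

By Lemma~\ref{lem:entry}, the allowed queries give a symmetric estimate of the matrix of the form $\ip{y_a}{A_ry_a}$, with error at most $\epsilon^2/2$ in operator norm. The form $\|y_a\|^2$ is known exactly. Let $\tilde\calL(a)$ be the estimated loss plus $2\epsilon^2|a|^2$. Then
\[
\calL_r(y_a)+\epsilon^2|a|^2\le\tilde\calL(a)\le\calL_r(y_a)+3\epsilon^2|a|^2 .
\]
The learner outputs $y=y_a$ for a minimizer $a$ of $\tilde\calL$.

For any function $g$, we have $\calL_r(g)+1=(\|g\|^2-1)^2+2\ip{g}{(I-A_r)g}$. By \eqref{eq:filter} and \eqref{eq:growth},
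\[
\kappa\,(\|g\|^2-\ip{g}{\psi}^2)\le\ip{g}{(I-A_r)g}\le\|g\|^2-\ip{g}{\psi}^2,\qquad\kappa=\frac{r^2\gamma}{2+r^2\gamma}.
\]
Our choice of $k$ ensures $\epsilon^2\le\kappa/140$. Then $\calL_r(y_{a_0})+1\le11\epsilon^2$, and so $\calL_r(y)+1\le14\epsilon^2$. It follows that $\|y\|^2\ge1/2$ and $1-\corr^2(y)\le14\epsilon^2/\kappa\le0.1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supervised}]
Let $\eta=\tau^3/4$. By \eqref{eq:filter}, \eqref{eq:growth} and Lemma~\ref{lem:entry}, one query of the stated radius and tolerance gives a number $s(g,g')$ within $\eta$ of $\ip{g}{\psi}\ip{g'}{\psi}$.

As long as each requested $g$ has $s(g,g)\le\tau^2/2$, answer zero. This is valid for both signs of $\psi$. Let $g_*$ be the first request with $s_*=s(g_*,g_*)>\tau^2/2$, and fix the sign of $\psi$ so that $\ip{g_*}{\psi}>0$. From then on answer $s(g,g_*)/\sqrt{s_*}$. We have $|\ip{g_*}{\psi}/\sqrt{s_*}-1|\le\eta/s_*$. The error is therefore at most $\eta/s_*+\eta/\sqrt{s_*}\le\tau$.
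\end{proof}

\subsection{Proof of Theorem~\ref{thm:walk}}

Throughout, $m$ is large. The idea is to superpose two periodic families of barriers that coincide only near the origin.

\paragraph{One common barrier.} Let $\epsilon=m^{-2}$. For $l\in\{1,2\}$, let $g_l(u)$ be the indicator that $\sqrt{lm}\,u$ is at distance at least $\epsilon$ from $\mathbb Z$. Put $g_0=(g_1+g_2)/2$ and $a=\epsilon/\sqrt{2m}$. Then $g_0(u)=0$ for $|u|<a$.

Conversely, suppose that $|u|\le\sqrt m$ and $g_0(u)=0$. Let $n_l$ be the integer nearest to $\sqrt{lm}\,u$. Then
\[
|n_2^2-2n_1^2|=|n_2-\sqrt2n_1|\,|n_2+\sqrt2n_1|\le3\epsilon(3m+3)<1 .
\]
Thus $n_1=n_2=0$, and so $|u|<a$. Define $g(u)=0$ for $|u|<a$ and $g(u)=\max\{g_0(u),1/2\}$ otherwise. Then $g=g_0$ on $[-\sqrt m,\sqrt m]$. Let $U$ have density proportional to $g(w\cdot U)$ with respect to $N(0,I_m)$. Its law is within $O(\epsilon)$ of $N(0,I_m)$ in total variation.

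\paragraph{The base graph.} Let $\sigma=a/\sqrt m=m^{-3}/\sqrt2$ and $s=\sign(w\cdot U)$. Given $U$, draw $X$ and $X'$ independently from $N(U,\sigma^2I)$. A random edge of the base graph joins the nodes $(X,s)$ and $(X',s)$. The data point of $(X,s)$ is $X$ if $\sign(w\cdot X)=s$, and is $-X$ otherwise. The second case has probability at most $e^{-m/2}$. Thus $\psi=s=\sign(w\cdot x)$, and the data law is within $o(1)$ of $N(0,I_m)$.

Condition on $s=1$; the other component is symmetric. A standard Gaussian conditioned on a halfspace has Poincar\'e constant at most one. Multiplying its density by a function with values in $[\frac12,1]$ and normalizing at most doubles this constant; see \cite{bgl} for both facts. For bounded $f$, let $\bar f(U)=\E[f(X)\mid U]$. Gaussian integration by parts and Bessel's inequality give $|\nabla\bar f(U)|^2\le\sigma^{-2}\Var(f(X)\mid U)$. Hence
\begin{equation}\label{eq:base}
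\Var f(X)\le(1+2\sigma^{-2})\,\E\Var(f(X)\mid U)\le\frac{3}{2\sigma^2}\,\E(f(X)-f(X'))^2 .
\end{equation}

\paragraph{Subdivision.} Let $N$ be the least odd integer above $4\sqrt{rm}$. Replace each base edge by a path of $N$ edges, and give each node of the path the data point of the nearer endpoint. A random edge of the new graph is a uniformly chosen edge on the path of a random base edge.

Let $f_0,\dots,f_N$ be the values of a function along this random path, within one component. Its Dirichlet form is $\calE=\frac1{2N}\E\sum_{i<N}(f_{i+1}-f_i)^2$. Cauchy--Schwarz gives $\E(f_i-f_0)^2\le2N^2\calE$ for all $i$. By \eqref{eq:base}, $\Var f_0\le3N^2\calE/\sigma^2$. So the variance of $f$ on the component is at most $10N^2\calE/\sigma^2$. The gap is at least $\sigma^2/(10N^2)\ge c/(rm^7)$.

\paragraph{Simulating samples.} To simulate $U$, choose $l\in\{1,2\}$ uniformly and take $l$ continuous LWE samples. Let $U$ be the sum of their vectors divided by $\sqrt l$. The sum of their second entries equals $\sqrt{lm}\,w\cdot U$ plus noise, modulo one. Accept $U$ if this sum is at distance at least $\epsilon$ from $\mathbb Z$, and otherwise start again.

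Without noise, the acceptance probability given $U$ is $g_0(w\cdot U)$. The noise changes the decision with probability $O(m^{-C_0})$, because $\sqrt{lm}\,w\cdot U\bmod1$ has bounded density. We thus obtain the two data points of a base edge, up to total variation $O(m^{-C_0})$.

Now choose a uniform edge of the path $\{0,\dots,N\}$ and a uniform endpoint of that edge. From there, run a simple random walk on $\mathbb Z$ indexed by the requested tree. Report the first data point at positions below $N/2$, and the second at positions above $N/2$.

Each root-to-leaf walk stays within $\sqrt{rm}$ of its start, except with probability $2e^{-m/2}$. Its range is then less than $N/2$. Such a walk in the subdivided graph cannot both visit a base node and cross the middle of a path. Passing through a base node does not change the data point. So, outside this exceptional event, the simulated sample can be coupled to equal a true one. Given a polynomial-time learner, choose $C_0$ so large that its entire input is simulated up to total variation $o(1)$.

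\paragraph{Recovering $w$.} Suppose the learner succeeds. Then its output $y$ has correlation at least $0.79$ in absolute value with $\sign(w\cdot x)$ under $N(0,I_m)$. Let $h=\E_{N(0,I)}[y(x)x]$, so that $|h|\le1$. The linear part of $\sign(w\cdot x)$ is $\sqrt{2/\pi}\,w\cdot x$, and the remainder has norm $\sqrt{1-2/\pi}$. Therefore
\[
|h\cdot w|\ge\frac{0.79-\sqrt{1-2/\pi}}{\sqrt{2/\pi}}>0.23 .
\]
Estimate $h$ within $0.01$ by sampling, and project the estimate $\hat h$ onto the unit ball.

Repeat this on fresh samples. Each time, apply a Haar orthogonal matrix to the sample vectors and its inverse to the estimate. The law of $\hat h$ is then invariant under all orthogonal maps that fix $w$. So $\E\hat h\hat h^\top$ has eigenvector $w$ with eigenvalue at least $0.02$, and its other eigenvalues are at most $1/(m-1)$. Polynomially many repetitions give, with high probability, a vector $\hat w$ within $1/m$ of $\pm w$.

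On a fresh continuous LWE sample, one of $\pm\sqrt m\,\hat w\cdot z$ predicts the second entry within $m^{-1/4}$ modulo one, with probability $1-o(1)$. For a uniform second entry, this has probability $o(1)$. We have built a distinguisher, which proves part 1.

\paragraph{Long walks.} By symmetry, $\E x=0$ and $\chi=\E[\psi x]=(\E|w\cdot x|)\,w$. Also $|\chi|\ge1/2$ and $\E xx^\top\preceq3I$. A walk of length $t=\lceil C/\gamma\rceil$ can be used to simulate $t$ steps of the lazy walk $(I+P)/2$. The endpoints $x,x'$ of the lazy walk satisfy
\[
\|\E\,xx'^\top-\chi\chi^\top\|\le3(1-\gamma/2)^t\le10^{-3}.
\]
The fourth moments of the data are polynomially bounded. Polynomially many walks therefore give a symmetric estimate of this matrix within $10^{-3}$, with high probability. Its top eigenvector $\hat w$ makes an angle of at most $0.1$ with $\pm w$. Then $y=\sign(\hat w\cdot x)$ satisfies $|\ip{y}{\psi}|\ge1-0.2/\pi-o(1)>0.8$. This proves part 2. \qed

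\begin{thebibliography}{99}

\bibitem{abbe} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. In \emph{NeurIPS}, 2022.

\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{planting} A.~S. Bandeira, J.~Banks, D.~Kunisky, C.~Moore and A.~S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237, 2020.

\bibitem{bbhls} M.~Brennan, G.~Bresler, S.~B. Hopkins, J.~Li and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{COLT}, 2021.

\bibitem{clwe} J.~Bruna, O.~Regev, M.~J. Song and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.

\bibitem{specnet2} Z.~Chen, Y.~Li and X.~Cheng. SpecNet2: Orthogonalization-free spectral embedding by neural networks. arXiv:2206.06644, 2022.

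\bibitem{dkpz} I.~Diakonikolas, D.~M. Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{haochen} J.~Z. HaoChen, C.~Wei, A.~Gaidon and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.

\bibitem{hlw} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43:439--561, 2006.

\bibitem{huangjuba} J.~Huang and B.~Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.

\bibitem{jmss} Y.~Jin, C.~Musco, A.~Sidford and A.~V. Singh. Moments, random walks, and limits for spectrum approximation. In \emph{COLT}, 2023.

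\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45:983--1006, 1998.

\bibitem{kiani} B.~T. Kiani, J.~Wang and M.~Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461, 2024.

\bibitem{snn} C.~Li, R.~Sonthalia and N.~Garc\'ia Trillos. Spectral neural networks: Approximation theory and optimization landscape. arXiv:2310.00729, 2023.

\bibitem{nemirovsky} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8:153--175, 1992.

\bibitem{saad} Y.~Saad. \emph{Numerical Methods for Large Eigenvalue Problems}. Revised edition, SIAM, 2011.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.

\bibitem{specnet1} U.~Shaham, K.~Stanton, H.~Li, B.~Nadler, R.~Basri and Y.~Kluger. SpectralNet: Spectral clustering using deep neural networks. In \emph{ICLR}, 2018.

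\bibitem{ses} G.~L.~G. Sleijpen, J.~van den Eshof and P.~Smit. Optimal a priori error bounds for the Rayleigh--Ritz method. \emph{Math. Comp.}, 72:677--684, 2003.

\end{thebibliography}

\end{document}
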